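\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cro}{\operatorname{cr}}
\begin{document}

\title{Ergodicity and Limiting Level Densities of the $k$--Body Embedded Gaussian Ensembles for Bosons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian ensembles, of orthogonal and unitary symmetry, generated by a random $k$--body interaction among $m$ Bosons on $l\ge2$ levels. We determine all limits of the level density as the matrix dimension tends to infinity, with no assumption on the relative growth of $k$, $m$ and $l$. The density is ergodic if and only if $k+l\to\infty$. Each of its average moments equals that of a $q$--normal law up to an error $O(\min(m,l)^{-1/2})$, uniformly in $k$, and the exponent is optimal. For fixed $l$ and $k/m\to\alpha\in(0,1)$ the limit is not $q$--normal, and its moments are sums of inverse powers of determinants. For $l=2$ and $\alpha=1/2$ it is Wegner's density of states of the lowest Landau level. In the dense limit, where $k$ and $l$ are fixed, the average density of the orthogonal ensemble is not Gaussian, contrary to what was expected.
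\end{abstract}

\section{Introduction}
\label{int}

The embedded ensembles of Mon and French~\cite{MF} adapt random--matrix theory to systems with few--body forces. A Gaussian random matrix acts on $k$ particles and is carried into the space of $m$ particles on $l$ levels. The Bosonic ensembles were analyzed by Asaga, Benet, Rupp and Weidenm\"uller~\cite{ABRW}. Their main analytical result is that ergodicity fails in the dense limit, $m\to\infty$ with $k$ and $l$ fixed: the centroid and the width of the spectrum remain random. For $l\to\infty$ at fixed $m/l$ these two quantities cease to fluctuate. From the fourth moment the authors inferred a Gaussian average density for the unitary ensemble in the dense limit, and they expected the same for the orthogonal ensemble. For $l=2$ the lack of ergodicity was later related to classical integrability~\cite{BJL}.

Much of the subsequent work concerns the shape of the density. Small and M\"uller~\cite{SM} calculated moments up to order eight for $l\to\infty$. Erd\H{o}s and Schr\"oder~\cite{ES} found the $q$--normal law in quantum spin glasses, and Vyas and Kota~\cite{VK} proposed it for the embedded ensembles on the basis of low moments and simulations. The review~\cite{KCV} describes it as expected, and numerically supported, for Bosons with $l\to\infty$ and $m/l\to\infty$. Closest to the present paper is the work of Tall and Tomsovic~\cite{TT}. They derive the $q$--normal form of all average moments of the unitary ensemble when $m/l$ and $k^2/m$ are fixed, and they identify $q$. They give no error bounds and do not treat fluctuations. Related limit theorems for Kikuchi matrices, with limits taken one after the other, are proved in Ref.~\cite{BKNPW}.

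Here we treat the whole parameter range $1\le k\le m$, $l\ge2$. Our results hold for both symmetry classes and are the following.
\begin{itemize}
\item[(i)] The level density is ergodic along a sequence of ensembles if and only if $k+l\to\infty$. Among linear statistics with Lipschitz constant one, the centroid has the largest variance.
\item[(ii)] Every average moment differs from that of the $q$--normal law with
\begin{equation}
\label{lam}
q=e^{-\lambda},\qquad \lambda=\frac{k^2(l-1)}{m(m+l-1)},
\end{equation}
by $O(\min(m,l)^{-1/2})$, uniformly in $k$. No choice of $q$ improves the exponent.
\item[(iii)] For fixed $l$, $k\to\infty$ and $k/m\to\alpha$, the density converges to an explicit law. It is Gaussian for $\alpha=0$, semicircular for $\alpha=1$, and not $q$--normal otherwise. For $l=2$ and $0<\alpha\le1/2$ it is a density of states of the disordered lowest Landau level~\cite{Weg,BBL}.
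\item[(iv)] In the dense limit the average density is Gaussian in the unitary case. In the orthogonal case it is an explicit mixture of Gaussians and is never Gaussian.
\end{itemize}
Together with the case of fixed $m$, which is essentially known and which we include for completeness, this exhausts the possible limits. All statements concern the density on the scale of the width of the spectrum. We do not address correlations on the scale of the level spacing.

From Ref.~\cite{ABRW} we take the eigenvalues of the second moment and the duality relation. The main new tool is a variance bound for the $U(l)$ Casimir operator acting on a product of independent interactions. It is valid for all $k$.

Section~\ref{def} fixes the notation. Result (i) is proved in Section~\ref{sec}. In Section~\ref{mom} we set up the moment expansion and reduce the orthogonal to the unitary case. Sections~\ref{qn}, \ref{fixl} and~\ref{fixm} treat large $m$ and $l$, fixed $l$, and fixed $m$. The classification is assembled in Section~\ref{con}. Two calculations are deferred to Appendices.

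\section{Definitions and Notation}
\label{def}

We put $d=l-1$. The $j$--Boson space ${\cal H}_j$ is the symmetric subspace of $(\mathbb C^l)^{\otimes j}$ and has dimension $N_j=\binom{j+d}{d}$. We write $N=N_m$ and $N_{-1}=0$, and $P$ is the projector onto ${\cal H}_m$. Let $v$ be a centered Gaussian Hermitian matrix on ${\cal H}_k$ whose entries in the occupation--number basis satisfy
\[
\E\,v_{\gamma\eta}v_{\gamma'\eta'}=\delta_{\gamma\eta'}\delta_{\eta\gamma'}+\delta_{\beta1}\delta_{\gamma\gamma'}\delta_{\eta\eta'}.
\]
Here $\beta=1$ is the orthogonal and $\beta=2$ the unitary case. The interaction of Ref.~\cite{ABRW} is $V_k=\binom mk P(v\otimes1)P$, acting on ${\cal H}_m$. We normalize it as
\begin{equation}
\label{H}
H=\Big[\binom mk\binom{m+d}k\Big]^{-1/2}V_k=\sqrt\kappa\,P(v\otimes1)P,\qquad\kappa=\frac{N_{m-k}}{N_m}.
\end{equation}
For $\beta=2$ the law of $H$ is invariant under conjugation by $U(l)$ and under transposition, and $(H+H^T)/\sqrt2$ has the law of the orthogonal ensemble.

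Let $\tau=N^{-1}{\rm tr}$ and $\|C\|^2=\E\,\tau(C^\dagger C)$. The level density is the random measure $\rho$ with $\int f\,d\rho=\tau f(H)$. Its average is $\bar\rho$. The odd moments of $\bar\rho$ vanish, and the even ones are denoted by $M_{2n}$. A sequence of ensembles is called \emph{ergodic} if $\int f\,d\rho-\int f\,d\bar\rho\to0$ in probability for all bounded Lipschitz functions $f$.

A pairing $\pi$ of $\{1,\dots,2n\}$ consists of $n$ chords $e=(i,j)$ with $i<j$, and $\pi(i)$ is the partner of $i$. We define an antisymmetric $n\times n$ matrix $A_\pi$ as follows. If $e=(i,j)$ and $e'=(i',j')$ satisfy $i<i'<j<j'$, the chords cross and $(A_\pi)_{ee'}=-(A_\pi)_{e'e}=1$. All other entries vanish. The number of crossings is $\cro(\pi)$. The $q$--normal law, $0\le q\le1$, is the even law with moments $\sum_\pi q^{\cro(\pi)}$. It is the semicircle for $q=0$ and the Gaussian for $q=1$.

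\section{The Second Moment and Ergodicity}
\label{sec}

\subsection{Eigenvalues and Duality}

Under conjugation by $U(l)$, the operators on ${\cal H}_m$ split into orthogonal, inequivalent, irreducible subspaces ${\cal V}_0,\dots,{\cal V}_m$ with highest weights $(s,0,\dots,0,-s)$. The map $v\mapsto P(v\otimes1)P$ identifies the operators on ${\cal H}_j$ with ${\cal V}_0\oplus\dots\oplus{\cal V}_j$. Hence ${\cal V}_s$ has dimension $D_s=N_s^2-N_{s-1}^2$ and is closed under adjoints and transposition. The trace of the transposition map on ${\cal V}_s$ is $N_s-N_{s-1}$.

Let $\beta=2$ and $T_k(C)=\E\,HCH$, with $T_0$ the identity. We define
\[
c_s=s(s+d),\qquad\phi_k(x)=\prod_{j=m-k+1}^m\Big(1-\frac x{c_j}\Big)_+\quad(x\ge0).
\]
The eigenvalue formula and the duality relation of Ref.~\cite{ABRW} (Sections 4 and 3.2) read, in our normalization,
\begin{align}
\label{eig}
T_k(C)&=\frac{\binom{m-s}k\binom{m+d+s}k}{\binom mk\binom{m+d}k}\,C=\phi_k(c_s)\,C\qquad(C\in{\cal V}_s),\\
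\label{dual}
\E\,[H\,\tau(HC)]&=S\,T_{m-k}(C),\qquad S=S(k)=\frac{N_{m-k}}{N_kN_m}.
\end{align}
In particular $\E H^2=1$ and $0\le T_k\le1$. Since $N_{m-k}\le N_m\le N_kN_{m-k}$, we have
\begin{equation}
\label{Sb}
N_k^{-2}\le S\le N_k^{-1}.
\end{equation}

\subsection{Ergodicity}

We claim that \emph{for all $k,m,l$, both values of $\beta$, and every real $C^1$ function $f$ with bounded derivative,}
\begin{equation}
\label{var}
S_\beta\Big(\int f'\,d\bar\rho\Big)^2\le\Var\int f\,d\rho\le S_\beta\int f'^2\,d\bar\rho,\qquad S_\beta=\frac{2S}\beta.
\end{equation}
Both bounds are attained by the centroid, $f(x)=x$.

The proof uses Gaussian concentration in the usual way~\cite{GZ}, and duality supplies the exact constant. Write $H=\sum_ag_aK_a$ with independent standard Gaussians $g_a$ and Hermitian $K_a$. Eq.~(\ref{dual}) gives
\begin{equation}
\label{frame}
\sum_a|\tau(K_aC)|^2\le S_\beta\,\tau(C^\dagger C),\qquad\sum_aK_a\,\tau(K_a)=S_\beta .
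\end{equation}
For $\beta=1$ this follows from the representation $(H+H^T)/\sqrt2$. The function $F(g)=\tau f(H)$ has derivatives $\tau(K_af'(H))$. The Gaussian Poincar\'e inequality and Eq.~(\ref{frame}) therefore give the upper bound. Integration by parts gives ${\rm Cov}(F,\tau H)=S_\beta\int f'd\bar\rho$. Since $\Var\tau H=S_\beta$, the lower bound follows from the Cauchy--Schwarz inequality.

By approximation, $\Var F\le S_\beta\,{\rm Lip}(f)^2$ for all Lipschitz $f$. Thus $N_k\to\infty$ implies ergodicity. Conversely, for $f=\arctan$, Jensen's inequality and $M_2\le2$ give $\int f'd\bar\rho\ge1/3$. The bounded variable $F$ then has variance at least $1/(9N_k^2)$. As $N_k\ge k+d$, we have $N_k\to\infty$ exactly when $k+l\to\infty$. Hence \emph{a sequence is ergodic if and only if $k+l\to\infty$.} Even for two levels, an arbitrarily slow growth of the rank restores ergodicity.

\section{Moments of Arbitrary Order}
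\label{mom}

In this Section $H$ belongs to the unitary ensemble.

\subsection{Words}

A \emph{word} is a product of independent copies of $H$, called letters, in which each letter occurs at most twice. Any occurrence may be transposed. Let $\widehat W$ be the average of the word $W$ over the letters that occur twice. Then
\begin{equation}
\label{word}
\|\widehat W\|\le1 .
\end{equation}
This is a simple case of an inequality of Buchholz~\cite{Buc}. Indeed, $\sum_aK_a^2=1$, so $\psi\mapsto\sum_aK_a\psi\otimes|a\rangle$ is an isometry, and likewise with $K_a^T$. If every letter occurs twice, $\widehat W$ is a product of such isometries and their adjoints, with one auxiliary tensor factor per letter. It is therefore a contraction. For a general word, $\E\,\widehat W^\dagger\widehat W$ is of this special form, as one sees by using fresh copies of the repeated letters in the first factor.

Wick's rule gives $M_{2n}=\sum_\pi w_\pi$. Here $w_\pi$ is the average of $\tau$ of the word, without transposes, in which paired positions carry the same letter. We denote by $Q$ the weight of two crossing chords, so that $M_4=2+Q$.

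A shortest chord $e$ of $\pi$ encloses a product $W_r=H_1\cdots H_r$ of $r\le n-1$ distinct letters. These belong to the chords that cross $e$. If $Y$ is the rest of the word, read cyclically, then
\begin{equation}
\label{rem}
w_\pi=\E\,\tau\big(T_k(W_r)\widehat Y\big),\qquad w_{\pi\setminus e}=\E\,\tau\big(W_r\widehat Y\big).
\end{equation}

\subsection{Reciprocity}

The squared norms of the components of $W_r$ in the spaces ${\cal V}_s$ add up to one. Let $X_{k,r}$ be a random variable which takes the values $c_s$ with these probabilities. Let $H'$ be an independent interaction of rank $j$. We evaluate $\E\,\tau(W_r^\dagger H'W_rH')$ by averaging first over $H'$, or first over $W_r$. By Eq.~(\ref{eig}), the two results give
\begin{equation}
\label{rec}
\E\,\phi_j(X_{k,r})=\E\big[\phi_k(X_{j,1})^r\big].
\end{equation}

For $r=1$ this expression is symmetric in $j,k$ and nonincreasing in each. So $Q=\E\,\phi_k(X_{k,1})$ lies in $[0,1]$ and is nonincreasing in $k$. For $r\ge1$ we also get $\|T_kW_r\|^2\le\E\,\phi_k(X_{k,r})\le Q$. Chords with $r=0$ can be removed without changing $w_\pi$. Hence Eqs.~(\ref{word}) and~(\ref{rem}) yield
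\begin{equation}
\label{small}
w_\pi=1\ \text{ if }\cro(\pi)=0,\qquad|w_\pi|\le\sqrt Q\ \text{ otherwise.}
\end{equation}

\subsection{The Orthogonal Case}

We show that \emph{for all $k,m,l$,}
\begin{equation}
\label{orth}
\big|M_{2n}(\beta=1)-M_{2n}(\beta=2)\big|\le2^n(2n-1)!!\,\big[2\min(\sqrt S,1/l)\big]^{1/2}.
\end{equation}
The covariance of $(H+H^T)/\sqrt2$ is $\E\,H\otimes H+\E\,H\otimes H^T$. In Wick's rule each chord is therefore either ordinary or \emph{twisted}, meaning that its second letter is transposed. The terms without a twisted chord give the unitary moment.

In any other term, choose a shortest twisted chord, and let $W$ be the word it encloses. With $\widetilde T(C)=\E\,HCH^T$, Eq.~(\ref{word}) bounds the term by $\|\widetilde T(\widehat W)\|$. The repeated letters of $W$ are not twisted, and transposing a letter that occurs once does not change its law. So the law of $\widehat W$ is invariant under $U(l)$. The completely positive map $\Xi(C)=\E\,\widehat WC\widehat W^\dagger$ thus acts on ${\cal V}_s$ as a scalar $\xi_s$. Since $\Xi(1)\le1$, we have $|\xi_s|\le1$. Let $Z=H_1H_2$ be a product of two new letters, with components $Z_s\in{\cal V}_s$. Expanding the square gives
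\[
\|\widetilde T(\widehat W)\|^2=\E\,\tau\big(Z\,\Xi(Z^T)\big)=\sum_s\xi_s\,\E\,\tau(Z_sZ_s^T).
\]

Write $Z_s=\sum_a\zeta_aC_a$ in an orthonormal Hermitian basis of ${\cal V}_s$. In this basis $U(l)$ acts by real orthogonal matrices, and Schur's lemma gives $\E\,\zeta_a\zeta_b=\chi_s\delta_{ab}$. Therefore $\E\,\tau(Z_sZ_s^T)=\chi_s(N_s-N_{s-1})$. We have $|\chi_s|\le\E|\zeta_a|^2$ for each $a$, which implies $|\chi_s|\le\|Z_s\|^2/D_s$. It also implies $|\chi_s|\le S\,\|H_2C_a\|^2=S$, by Eq.~(\ref{frame}). We use the second bound for $s\le s_0$ and the first for $s>s_0$. Since $\|Z\|=1$,
\[
\|\widetilde T(\widehat W)\|^2\le S\,N_{s_0}+1/N_{s_0+1}.
\]
For $s_0=0$ this is at most $2/l$. For the largest $s_0$ with $N_{s_0}\le S^{-1/2}$ it is at most $2\sqrt S$. This proves Eq.~(\ref{orth}).

By Eq.~(\ref{word}), $M_{2n}\le2^n(2n-1)!!$ for both symmetry classes. Limits of the moments therefore determine a unique law. Combining Eqs.~(\ref{Sb}), (\ref{var}) and~(\ref{orth}), we obtain the rule used below: \emph{if $k+l\to\infty$ and every $w_\pi$ converges, then for both values of $\beta$ the density $\rho$ converges weakly in probability to the even law with moments $\sum_\pi\lim w_\pi$.}

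\section{Many Bosons on Many Levels}
\label{qn}

We prove that \emph{there are constants $C_n$, depending only on $n$, such that for all $k,m,l$ and both values of $\beta$,}
\begin{equation}
\label{main}
\Big|M_{2n}-\sum_\pi e^{-\lambda\cro(\pi)}\Big|\le\frac{C_n}{\sqrt{\min(m,l)}},
\end{equation}
with $\lambda$ given by Eq.~(\ref{lam}). We may assume $m\ge2$.

As in Ref.~\cite{TT}, we remove one chord at a time. There, $W_r$ is replaced by its components with $s$ close to $rk$. This is not possible in general: for $l\ll k\ll m$, Eq.~(\ref{key}) shows that $W_1$ is concentrated on $s\ll k$. We use instead the following statement, proved in Appendix A. For all $r\ge1$,
\begin{equation}
\label{key}
\begin{gathered}
x_r:=\E X_{k,r}=\frac{md(m+l)}l\big(1-\phi_k(l)^r\big),\\
\Var X_{k,r}\le\varepsilon^2x_r^2,\qquad\varepsilon^2=\frac1d+\frac{14}m.
\end{gathered}
\end{equation}

The function $\phi_k$ is a product of nonnegative, nonincreasing, convex functions, and so it has these three properties. Also $\phi_k(0)=1$. Comparing slopes of secants gives $|\phi_k(x)-\phi_k(x_r)|\le|x-x_r|/x_r$ for all $x\ge0$. Hence
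\begin{equation}
\label{conc}
\Var\phi_k(X_{k,r})\le\E\big[\phi_k(X_{k,r})-\phi_k(x_r)\big]^2\le\varepsilon^2.
\end{equation}
By Eq.~(\ref{rec}), $\E\,\phi_k(X_{k,r})$ differs from $Q^r$ by at most $r\,\E|\phi_k(X_{k,1})-Q|\le r\varepsilon$. Thus
\[
\|(T_k-Q^r)W_r\|^2=\E\big[\phi_k(X_{k,r})-Q^r\big]^2\le(r+1)^2\varepsilon^2.
\]
Eqs.~(\ref{word}) and~(\ref{rem}) now give $|w_\pi-Q^rw_{\pi\setminus e}|\le n\varepsilon$. By induction on $n$,
\begin{equation}
\label{wQ}
|w_\pi-Q^{\cro(\pi)}|\le n^2\varepsilon .
\end{equation}

It remains to compare $Q$ with $e^{-\lambda}$. Eq.~(\ref{conc}) gives $|Q-\phi_k(x_1)|\le\varepsilon$. The product $\phi_k(l)$ telescopes, and $x_1=kd(m+l)/(m+l-k)$. Put $u=k/m$, so that $u^2=\lambda(1/m+1/d)\le\lambda\varepsilon^2$ and $\lambda/k\le u$. Each of the $k$ ratios $x_1/c_j$ in $\phi_k(x_1)$ is at least $\lambda/k$. Hence $0\le\phi_k(x_1)\le e^{-\lambda}$.

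If $u>1/8$, then $e^{-\lambda}\le\lambda^{-1/2}\le8\varepsilon$. If $u\le1/8$, each ratio is at most $(1-u)^{-3}\lambda/k<1/5$. It follows that $\phi_k(x_1)\ge e^{-\lambda(1+Cu)}$ with an absolute constant $C$, and
\[
e^{-\lambda}-\phi_k(x_1)\le C\lambda u\,e^{-\lambda}\le C\lambda^{3/2}e^{-\lambda}\varepsilon\le C\varepsilon .
\]
In both cases $|Q-e^{-\lambda}|=O(\varepsilon)$. Since $\varepsilon^2\le16/\min(m,l)$, Eqs.~(\ref{wQ}) and~(\ref{orth}) prove Eq.~(\ref{main}). Optimality of the exponent is shown in Section~\ref{fixm}.

\section{A Fixed Number of Levels}
\label{fixl}

We use coherent states. If $dz$ is the invariant probability measure on unit vectors of $\mathbb C^l$, then
\begin{equation}
\label{coh}
P=N\int|z^{\otimes m}\rangle\langle z^{\otimes m}|\,dz .
\end{equation}

\subsection{Growing Rank}

\emph{Let $l$ be fixed, $k\to\infty$ and $k/m\to\alpha$. For $\alpha<1$ and both values of $\beta$, the density $\rho$ converges weakly in probability to the even law with moments}
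\begin{equation}
\label{det}
\lim M_{2n}=\sum_\pi\det(1+tA_\pi)^{-(l-1)},\qquad t=\frac\alpha{1-\alpha}.
\end{equation}
\emph{For $\alpha=1$ it converges to the semicircle.}

It suffices to find the limit of $w_\pi$. We insert Eq.~(\ref{coh}) between all letters and use $\E\langle x|v|y\rangle\langle x'|v|y'\rangle=\langle x|y'\rangle\langle x'|y\rangle$. With $z_{2n+1}=z_1$, this gives
\[
w_\pi=\kappa^nN^{2n-1}\int\prod_{i=1}^{2n}\langle z_i|z_{i+1}\rangle^{m-k}\langle z_i|z_{\pi(i)+1}\rangle^k\,dz_1\cdots dz_{2n}.
\]
The integrand is invariant under $U(l)$ and under a change of phase of any $z_i$. We may thus put
\[
z_i=\frac{(1,\,u_i/\sqrt m)}{\sqrt{1+|u_i|^2/m}},\qquad u_i\in\mathbb C^d,\qquad u_1=0.
\]
Let $du$ be Lebesgue measure normalized by $\int e^{-|u|^2}du=1$. Then $N\,dz_i$ becomes $(N\,d!/m^d)(1+|u_i|^2/m)^{-l}du_i$, and $N\,d!/m^d\to1$. Moreover $\kappa\to(1-\alpha)^d$. The integrand tends pointwise to
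\[
\exp\Big(-\sum_{i,j=2}^{2n}L_{ij}\langle u_i|u_j\rangle\Big),\qquad L_{ij}=\delta_{ij}-(1-\alpha)\delta_{i+1,j}-\alpha\,\delta_{\pi(i)+1,j}.
\]

Let $\alpha<1$. To justify passing to the limit, we use the metric $\theta(z,z')=\arccos|\langle z|z'\rangle|$ on projective space. We have $\cos\theta\le e^{-\theta^2/2}$. The factors with exponent $m-k$ and the triangle inequality bound the modulus of the integrand, for large $m$, by
\[
\exp\Big(-cm\sum_i\theta(z_1,z_i)^2\Big),\qquad\theta(z_1,z_i)=\arctan\frac{|u_i|}{\sqrt m},
\]
where $c>0$ depends only on $n$ and $\alpha$. The region where some $|u_i|>\sqrt m$ contributes at most $N^{2n-1}e^{-cm/2}\to0$. On the rest we have a fixed Gaussian majorant. This bound also shows that the Hermitian part of $L$ is positive definite. Dominated convergence gives $w_\pi\to[(1-\alpha)^n/\det L]^d$. In Appendix B we show that
\begin{equation}
\label{detL}
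\det L=(1-\alpha)^n\det(1+tA_\pi),
\end{equation}
which proves Eq.~(\ref{det}). In particular $Q\to(1+t^2)^{-d}$. If $\alpha=1$, the monotonicity of $Q$ in $k$ gives $\limsup Q\le(1+t^2)^{-d}$ for every finite $t$. So $Q\to0$, and Eq.~(\ref{small}) gives the semicircle.

The first limiting moments are $M_2=1$ and
\[
M_4=2+\frac1{(1+t^2)^d},\qquad M_6=5+\frac6{(1+t^2)^d}+\frac3{(1+2t^2)^d}+\frac1{(1+3t^2)^d}.
\]
For $t>0$, $M_6$ strictly exceeds the sixth moment $5+6q+3q^2+q^3$ of the $q$--normal law with the same $M_4$. Hence the limit is not $q$--normal for any $0<\alpha<1$.

For $l=2$ and $t\le1$ these laws have appeared in a different problem. B\"ohm, Broderix and Leschke~\cite{BBL} consider the lowest Landau level in a Gaussian random potential with Gaussian covariance. Let $\xi>0$ be the squared ratio of correlation length to magnetic length. Their Eqs.~(29) and (30) give the moments of the standardized density of states as
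\begin{equation}
\label{LL}
\sum_\pi\frac{(1+1/\xi)^n}{\det L'},\qquad L'_{ij}=(1+1/\xi)\delta_{ij}-\delta_{i+1,j}-\delta_{\pi(i),j}/\xi,
\end{equation}
with $1\le i,j\le2n$. By Appendix B this equals Eq.~(\ref{det}) for $l=2$ and $t=1/(1+\xi)$, that is, for $\alpha=1/(2+\xi)$. The white--noise limit $\xi\to0$ was solved by Wegner~\cite{Weg}; see Eq.~(8) of Ref.~\cite{BBL}. Thus for $l=2$, at the self--dual point $k/m\to1/2$, the limiting level density is
\[
\frac{2\pi^{-3/2}\,e^{x^2}}{1+\big(2\pi^{-1/2}\int_0^xe^{y^2}dy\big)^2}.
\]

\subsection{The Dense Limit}

\emph{Let $k$, $l$ and the matrix $v$ be fixed, and let $m\to\infty$. Then $\rho$ converges weakly to the law of $h_v(z)=\langle z^{\otimes k}|v|z^{\otimes k}\rangle$ under $dz$.} This is an instance of the standard classical limit~\cite{Sim}, and the proof is short. Let $v_I$ be $v$ acting on the particles in a $k$--subset $I$, extended by zero off the symmetric subspace. Then $H/\sqrt\kappa$ is the average of the $v_I$, restricted to ${\cal H}_m$. By Eq.~(\ref{coh}), $\kappa^{-p/2}\tau(H^p)$ is the average of $\langle z^{\otimes m}|v_{I_1}\cdots v_{I_p}|z^{\otimes m}\rangle$ over $z$ and independent uniform sets $I_1,\dots,I_p$. These sets are disjoint with probability $1-O(1/m)$, and then the matrix element is $h_v(z)^p$. Since $v$ is bounded and $\kappa\to1$, the claim follows.

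We now average over $v$. For given $z$, the variable $h_v(z)$ is centered Gaussian with variance
\begin{equation}
\label{mix}
\sigma^2(z)=1+\delta_{\beta1}\,|z_1^2+\dots+z_l^2|^{2k},
\end{equation}
where $z_1,\dots,z_l$ now denote the components of $z$. So $\bar\rho$ converges to the mixture of these Gaussians under $dz$. For $\beta=2$ this is the standard Gaussian, in agreement with Ref.~\cite{ABRW}. For $\beta=1$ the function $\sigma^2$ is not constant, and the kurtosis $3\int\sigma^4dz/(\int\sigma^2dz)^2$ exceeds 3. \emph{The average density of the orthogonal ensemble in the dense limit is thus not Gaussian, for any $k\ge1$ and $l\ge2$.}

The simulations of Ref.~\cite{ABRW} used $k=l=2$. There $\sigma^2=1+(1-y^2)^2$, where $y=2\,{\rm Im}\,\bar z_1z_2$ is uniform on $[-1,1]$. The kurtosis is $3(779/315)/(23/15)^2\approx3.156$, so the deviation is small.

\section{A Fixed Number of Bosons}
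\label{fixm}

\emph{Let $k$ and $m$ be fixed and $l\to\infty$. Assign independent uniform $k$--subsets of $\{1,\dots,m\}$ to the chords of $\pi$. Then}
\begin{equation}
\label{MFlaw}
w_\pi\to{\rm Prob}\,(\text{any two crossing chords receive disjoint sets}).
\end{equation}
This is the binary correlation rule of Ref.~\cite{MF}; see also Refs.~\cite{SM,BKNPW}. We include a proof for Bosons.

In Eq.~(\ref{H}) we may replace $v$ by $G_1\otimes\dots\otimes G_k$, where the $G_i$ are independent $l\times l$ GUE matrices with entries of unit variance. This preserves the covariance on ${\cal H}_k$ and hence $w_\pi$. We write each $P$ as an average over permutations and move the permutations to the right. The $i$--th letter then acts on an ordered $k$--tuple $J_i$ of distinct particles, and the product is followed by a permutation $\sigma$. The $J_i$ and $\sigma$ are independent and uniform.

The trace factorizes over the $c(\sigma)$ cycles of $\sigma$, and its average is $O(l^{nk+c(\sigma)})$. The prefactor is
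\[
\kappa^n/N\sim m!\,\big[m!/(m-k)!\big]^n\,l^{-nk-m},
\]
so only $\sigma={\rm id}$ contributes. We are left with a product of $m$ normalized traces of words in independent GUE matrices divided by $\sqrt l$. Each trace converges, in every $L^p$, to the number of noncrossing pairings of equal letters~\cite{Voi}. The product therefore tends to one if $J_i=J_{\pi(i)}$ for all $i$ and crossing chords use disjoint sets. Otherwise it tends to zero. The probability that $\sigma={\rm id}$ and all $J_i=J_{\pi(i)}$ cancels the factorials, and Eq.~(\ref{MFlaw}) follows.

In this limit, for both values of $\beta$, we have $Q=\binom{m-k}k/\binom mk$ and $M_4=2+Q$. For $m\ge3k$,
\[
M_6=5+6Q+3Q^2+Q^3\prod_{i=0}^{k-1}\Big(1-\frac{k^2}{(m-k-i)^2}\Big).
\]
Take $m=k^2$ large. Then $Q\to1/e$, and the product is $1-(1+o(1))\,m^{-1/2}$. For every $q\in[0,1]$, one of $M_4$ and $M_6$ thus differs from its $q$--normal value by at least a constant times $m^{-1/2}$. Choosing $l$ large enough for each $m$ shows that the exponent in Eq.~(\ref{main}) is optimal.

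\section{Conclusions}
\label{con}

Every sequence of parameters with $N\to\infty$ has a subsequence of one of the four types below. The table therefore lists all limits of the level density, for both symmetry classes.

\begin{center}
\begin{tabular}{p{5.4cm}cp{5.2cm}}
\hline
Regime & Ergodic & Limit of $\rho$\\
\hline
$k,l$ fixed, $m\to\infty$ & no & random: the law of $h_v(z)$\\
$l$ fixed, $k\to\infty$, $k/m\to\alpha$ & yes & Eq.~(\ref{det}); semicircle if $\alpha=1$\\
$m,l\to\infty$, $\lambda\to\lambda_0\in[0,\infty]$ & yes & $q$--normal, $q=e^{-\lambda_0}$\\
$k,m$ fixed, $l\to\infty$ & yes & Eq.~(\ref{MFlaw})\\
\hline
\end{tabular}
\end{center}

Up to subsequences, the dense limit of Ref.~\cite{ABRW} is the only non--ergodic one. It is also the only limit in which the two symmetry classes have different densities. In the ergodic regimes the limit is Gaussian exactly when $\lambda\to0$, that is, when $k\ll\sqrt m+m/\sqrt l$. The condition for a semicircle depends on the regime. It is $2k>m$ for fixed $m$, it is $k\gg\sqrt m+m/\sqrt l$ when $m$ and $l$ both grow, and it is $k/m\to1$ for fixed $l$. Apart from Wegner's case, we know no closed form for the laws~(\ref{det}) with $0<\alpha<1$.

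\section*{Appendix A: Proof of Eq.~(\ref{key})}

The idea is to use Eq.~(\ref{rec}) with $j=1$ and $j=2$. Put $X=X_{k,r}$, $\psi=\phi_k^r$ and $a=1-\psi(l)$, and note that $c_1=l$. We abbreviate
\[
G=\frac{md(m+l)}l,\quad R=(m-1)(m+l+1),\quad p=\frac{c_2}{c_1}=2+\frac2l,\quad b=\frac{p(p-1)}2 .
\]
Both $p$ and $b$ are at most 3. By Eq.~(\ref{dual}), $X_{j,1}$ equals $c_s$ with probability $S(j)D_s\phi_{m-j}(c_s)$, which vanishes for $s>j$. Let $\omega_j$ be this probability for $s=j$. The products telescope, and
\[
\omega_1=\frac G{c_m},\qquad\omega_2=\frac{ld(m+l)(m+l+1)}{(l+1)(l+2)(m+d)(m+d-1)}=\frac{GR}{b\,c_mc_{m-1}}.
\]

For $j=1$, Eq.~(\ref{rec}) reads $1-\E X/c_m=1-a\omega_1$. Thus $\E X=Ga$, which is the first assertion. In particular $\E X_{2,1}=Ga'$, where $a'=1-\phi_2(l)$.

Next let $j=2$. At the points $c_0,\dots,c_m$,
\[
\phi_2(x)=1-\frac{a'x}l+\frac{x(x-l)}{c_mc_{m-1}}.
\]
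The function $\psi(x)-1+ax/l$ vanishes at $c_0$ and $c_1$. Both sides of Eq.~(\ref{rec}) therefore contain the term $1-aa'G/l$. Cancelling it gives
\begin{equation}
\label{second}
\E\,X(X-l)=\frac{GR}b\,\big[\psi(c_2)-1+pa\big].
\end{equation}

To bound $\psi(c_2)$, let $y_1,\dots,y_{rk}$ be the numbers $l/c_j$ with $m-k<j\le m$, each repeated $r$ times. They lie in $[y,1]$, where $y=l/c_m$. We have $1-a=\prod(1-y_i)$ and $\psi(c_2)=\prod(1-py_i)_+$. In particular $y\le a\le\sum y_i$. The power series of the logarithm shows that $(1-py_i)_+\le(1-y_i)^pe^{-by_i^2}$. Hence
\[
\psi(c_2)\le(1-a)^pe^{-bya}.
\]
Since $bya\le3a$, we have $1-e^{-bya}\ge bya\,e^{-3a}\ge bya(1-a)^3$. Taylor's formula gives $(1-a)^p\le1-pa+ba^2$, because $p\ge2$. Therefore
\[
\psi(c_2)\le(1-a)^p-bya(1-a)^6\le1-pa+ba^2-bya(1-6a).
\]
Inserting this in Eq.~(\ref{second}) yields
\[
\E X^2\le GRa^2(1+6y)+Ga(l-Ry).
\]
Now $c_m-l\le R\le m(m+l)=Gl/d$. The lower bound gives $l-Ry\le ly\le la$. Using also $y\le1/m$ and $l/G\le2/m$, we find
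\[
\frac{\E X^2}{(Ga)^2}\le\frac ld\,(1+6y)+\frac lG\le1+\frac1d+\frac{14}m ,
\]
which is the variance bound.

\section*{Appendix B: The Determinants of $L$ and $L'$}

On any interval of indices, let $U_{ij}=\delta_{i+1,j}$. Then $\det(1-U)=1$ and $((1-U)^{-1})_{ij}=[i\le j]$, where the bracket is one if the condition holds and zero otherwise. Let ${\bf e}_i$ be the unit vectors, taken to be zero when $i$ lies outside the interval. For a chord $e=(i,j)$ put $f_e={\bf e}_i-{\bf e}_j$ and $f'_e={\bf e}_{i+1}-{\bf e}_{j+1}$.

On the indices $2,\dots,2n$ we have $L=1-U+\alpha\sum_ef_e(f'_e)^T$. Sylvester's determinant identity gives $\det L=\det(1+\alpha B)$, where for $e'=(i',j')$
\[
B_{ee'}=(f'_e)^T(1-U)^{-1}f_{e'}=[i<i'\le j]-[i<j'\le j].
\]
The diagonal entries are $-1$, and the others are those of $A_\pi$. Thus $\det L=\det(1-\alpha+\alpha A_\pi)$, which is Eq.~(\ref{detL}).

On the indices $1,\dots,2n$ we have $L'=1-U+\xi^{-1}\sum_ef_ef_e^T$, and
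\[
f_e^T(1-U)^{-1}f_{e'}=[i\le i'<j]-[i\le j'<j]=(1+A_\pi)_{ee'}.
\]
Hence $\det L'=(1+1/\xi)^n\det\big(1+A_\pi/(1+\xi)\big)$, as used after Eq.~(\ref{LL}). The determinant $\det(1+A_\pi)$, which corresponds to $t=1$, occurs in the count of Euler trails by Macris and Pul\'e~\cite{MP}.

\end{document}
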